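# ON THE CHOICE OF INTERPOLATION IN INTEGER STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## 1. NOTATION AND STANDING ASSUMPTIONS

Throughout, $p\ge2$. We write $|x|$ for the Euclidean norm, $|x|_1=\sum|x_j|$, $[t]$ for the largest integer not exceeding $t$, and $d(x)$ for the distance of $x$ from $\mathbb Z^p$. Thus $d(x)\le\sqrt p/2$. The Euclidean Lipschitz constant of $g$ on its domain is $\operatorname{Lip}g$. The relation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

An unknown function $M:\mathbb Z^p\to\mathbb R^p$ can be observed at time $n$, at a point $z$ of our choice, with the result $M(z)+e_n(z)$. The random functions $e_n$ are independent, with $Ee_n(z)=0$ and $E|e_n(z)|^2\le C(1+|z|^2)$.

For $\Lambda>1$ put $q=(\Lambda-1)/(\Lambda+1)$. Let $\mathfrak M(\Lambda)$ be the class of those $M$ which, for some $c>0$, satisfy

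$$|M(z)-M(z')-c(z-z')|\le cq\,|z-z'|,\qquad z,z'\in\mathbb Z^p. \tag{1}$$

Here $\Lambda$ plays the role of a condition number. The class contains $F(z-\theta)+H(z)$ whenever $F$ is symmetric, $\operatorname{Lip}H\le\ell<\lambda_{\min}(F)$ and $(\lambda_{\max}+\ell)/(\lambda_{\min}-\ell)\le\Lambda$. It contains the gradient of every $\mu$-strongly convex function with a $\Lambda\mu$-Lipschitz gradient. Every strongly monotone Lipschitz map belongs to some $\mathfrak M(\Lambda)$.

A *rule* is a family $\kappa=(\kappa_x,\ x\in\mathbb R^p)$ of probability distributions on $\mathbb Z^p$ such that $x\mapsto\kappa_x(z)$ is continuous for each $z$, and a random point $Z_x$ with distribution $\kappa_x$ satisfies

$$EZ_x=x,\qquad \sigma(\kappa)^2:=\sup_x \tfrac1p\,E|Z_x-x|^2<\infty .$$

We call $\sigma(\kappa)$ the *spread* of the rule, and we put $\bar g(x)=Eg(Z_x)$ for Lipschitz $g$ on $\mathbb Z^p$. The rule is *interpolating* if $Z_z=z$ for all $z\in\mathbb Z^p$. It is a *vertex rule* if $Z_x$ is always a vertex of the cube $\prod_j[\,[x_j],[x_j]+1\,]$. Vertex rules are interpolating.

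Each rule defines a memoryless Robbins–Monro procedure. Fix $X_1$ and $a>0$. At time $n$ draw $Z_n$ from $\kappa_{X_n}$, using new independent randomness, and put

$$X_{n+1}=X_n-\frac an\,\big(M(Z_n)+e_n(Z_n)\big). \tag{2}$$

The *threshold* $\Lambda(\kappa)$ is the supremum of those $\Lambda$ for which $X_n$ converges a.s. to a nonrandom point, for every $M\in\mathfrak M(\Lambda)$, all errors as above, and all $X_1$ and $a$. We put $\Lambda(\kappa)=1$ if there is no such $\Lambda$.

If (1) held on $\mathbb R^p$ and $M$ could be observed everywhere, the ordinary Robbins–Monro procedure would converge for every $\Lambda$. We ask how much of this is lost by interpolation, and which rule loses least.

We show that multilinear interpolation has the threshold $(\sqrt p+1)/(\sqrt p-1)$, and that no vertex rule does better than $1+O(p^{-1/2})$. The best threshold of an interpolating rule exceeds 1 by a quantity of the exact order $p^{-1/6}$. For rules that need not interpolate, we find the order of the best threshold as a function of the spread.

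## 2. INTERPOLATION IN EARLIER WORK

**The multilinear rule.** Let $U_1,\dots,U_p$ be independent and uniform on $[0,1)$, and let $R(x)$ have the coordinates $[x_j+U_j]$. The distributions of $R(x)$ form a vertex rule $\pi$, and
$$\tilde g(x):=Eg(R(x))$$
is the multilinear interpolation of $g$.

Dupač and Herkenrath [5], [6] introduced the procedure (2) with this rule, which is the rule $\mathcal R_1$ of [6]. On the line, linear interpolation preserves monotonicity and no condition number enters. In several dimensions, [6] confines $X_n$ to a ball under a hypothesis placed on the interpolated function itself, and gives sufficient conditions for that hypothesis. The choice of the weights is not examined there. The number $(1+\sqrt2)^2$, which will be our $\Lambda(\pi)$ for $p=2$, occurs in [6] in a different problem, that of locating the integer minimum of a quadratic form.

**Later procedures.** Random choice among neighbouring integer points was combined with simultaneous perturbation by Bhatnagar, Mishra and Hemachandra [3]. Lim [8] applied stochastic approximation to a piecewise linear interpolation of an objective function, under discrete convexity assumptions such as multimodularity. See Wang [13] for a review.

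**Extension of Lipschitz functions.** Theorem 1 below turns our question into one about linear extension operators. In the $\ell_1$ metric, multilinear interpolation preserves the Lipschitz constant; see Aliaga and Medina [1]. The Euclidean case is different.

Let $e(\mathbb R^p,S)$ be the infimum of those $K$ for which every 1-Lipschitz map of $S$ into a Banach space has a $K$-Lipschitz extension to $\mathbb R^p$. Lee and Naor [9] proved $e(\mathbb R^p,S)=O(\sqrt p)$ for all $S$. Mendel and Naor [10] found sets that require the order $p^{1/4}$. We shall obtain $e(\mathbb R^p,\mathbb Z^p)\asymp p^{1/6}$, and we know of no earlier determination of this order.

Rules that do not interpolate correspond to the almost extensions of Bourgain [4] and Begun [2]. For $\varepsilon$-nets of the Euclidean sphere and $K$ above an absolute constant, a $K$-Lipschitz almost extension exists with an error $O(\varepsilon\sqrt p/K)$. This result of Naor and Schechtman is stated, and shown to be sharp, in Naor [11], where the connection with randomized rounding is also explained. With the covering radius of $\mathbb Z^p$ in place of $\varepsilon$, the bound reads $p/K$. Lemmas 2 and 5 give the order $p/K^2$ for the lattice when $2\le K\le p^{1/4}$, and they also cover $K$ arbitrarily close to 1.

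Three ideas are borrowed from this literature: smoothing by convolution [2], [4]; working at a scale proportional to the distance from the set, after Whitney [7], [9]; and obtaining lower bounds by averaging over symmetries and comparing the $\ell_1$ and Euclidean norms on a separated set [10], [11].

## 3. THRESHOLDS OF THE INTERPOLATED PROCEDURE

The lemmas on Lipschitz functions used in this section are collected in Section 4. For a rule $\kappa$ put

$$K(\kappa)=\sup\{\operatorname{Lip}\bar g:\ g:\mathbb Z^p\to\mathbb R,\ \operatorname{Lip}g\le1\}.$$

Linear functions show that $1\le K(\kappa)\le\infty$.

**Theorem 1.** *Let $\kappa$ be a rule, $K=K(\kappa)$ and $\Lambda>1$.*

*(i) If $qK<1$ and $M\in\mathfrak M(\Lambda)$, then $\bar M$ has a unique zero $\bar\theta$, and $X_n\to\bar\theta$ a.s.*

*(ii) If $qK>1$, there are $M\in\mathfrak M(\Lambda)$ and two disjoint closed half-spaces with the following property. For standard normal errors and any $X_1$ and $a$, each of the half-spaces contains $X_n$ eventually with positive probability.*

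*Consequently $\Lambda(\kappa)=1+2/(K-1)$.*

**Theorem 2.** *The multilinear rule has the threshold*
$$\Lambda(\pi)=\frac{\sqrt p+1}{\sqrt p-1}.$$
*For $p\ge5$, every vertex rule satisfies $\Lambda(\kappa)\le(\sqrt p+2)/(\sqrt p-2)$.*

**Theorem 3.** *There is an interpolating rule with $\Lambda(\kappa)\ge1+\frac1{55}\,p^{-1/6}$. Every interpolating rule satisfies $\Lambda(\kappa)\le1+36\,p^{-1/6}$.*

**Theorem 4.** *Uniformly in $p\ge2$ and $w\ge1$,*
$$\sup\{\Lambda(\kappa):\ \sigma(\kappa)\le w\}-1\ \asymp\ \max\Big\{\frac{w^{1/2}}{p^{1/4}},\ \frac{w^2}{p}\Big\}.$$

In particular, no rule serves for all condition numbers, even in the plane. For a fixed $\Lambda>1$ and large $p$, a spread of order $\sqrt p$ is necessary and sufficient. Recall that the spread is measured per coordinate.

*Proof of Theorem 1.* (i) Write $M(z)=cz+H(z)$, so that $\bar M(x)=cx+\bar H(x)$. Applying the definition of $K$ to $v^TH$ for unit vectors $v$, we get $\operatorname{Lip}\bar H\le cqK<c$. By the contraction principle $\bar M$ has a unique zero $\bar\theta$, and
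$$\bar M(x)^T(x-\bar\theta)\ge c(1-qK)|x-\bar\theta|^2 .$$
Let $\mathfrak F_n$ be the past before $Z_n$ is drawn, and let $V_n=|X_n-\bar\theta|^2$. The moment assumptions give, for some constant $C'$,
$$E(V_{n+1}\mid\mathfrak F_n)\le V_n-\frac{2ac(1-qK)}{n}V_n+\frac{C'}{n^2}(1+V_n).$$
By the Robbins–Siegmund theorem [12], $V_n$ converges and $\sum V_n/n<\infty$ a.s. Hence $V_n\to0$.

(ii) There are $g$ with $\operatorname{Lip}g\le1$ and points $x$, $y=x+\ell v$, with $\ell>0$ and $|v|=1$, such that $q(\bar g(y)-\bar g(x))>\ell$. By truncation and dominated convergence we may take $g$ bounded. Then $\bar g$ is continuous by Scheffé's lemma. Choose $b$ with $q\bar g(x)<b<q\bar g(y)-\ell$ and put

$$M(z)=z-x-(qg(z)-b)\,v. \tag{3}$$

This function satisfies (1) with $c=1$.

Let $\Pi$ be the orthogonal projection onto $v^\perp$, and put
$$t(u)=v^T(u-x),\qquad m(u)=v^T\bar M(u)=t(u)-q\bar g(u)+b .$$
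Then $\Pi\bar M(u)=\Pi(u-x)$ and $m(y)<0<m(x)$. Choose $0<\delta<\ell/4$ so that, whenever $|\Pi(u-x)|\le\delta$,

$$m(u)<0\ \text{ if }\ \ell-2\delta\le t(u)\le\ell,\qquad m(u)>0\ \text{ if }\ 0\le t(u)\le2\delta. \tag{4}$$

The half-spaces will be $\{t\ge\ell-2\delta\}$ and $\{t\le2\delta\}$. We treat the first; the argument for the second is symmetric.

The martingale differences $\xi_n=M(Z_n)+e_n(Z_n)-\bar M(X_n)$ have conditional second moments bounded by a constant $B$. Put $r_n=a^2B\sum_{k\ge n}k^{-2}$. Take $N\ge\max\{2,a\}$ so large that
$$r_N\le\frac{\delta^2}{10},\qquad \frac aN\big(\ell+\sup|qg-b|\big)\le\delta .$$
Write $W_n=\Pi(X_n-x)$. Since $X_N$ has an everywhere positive density, the event $\{t(X_N)\ge\ell,\ |W_N|\le\delta/2\}$ has positive probability. We condition on it.

We have $W_{n+1}=(1-a/n)W_n-(a/n)\Pi\xi_n$. So $|W_n|^2+r_n$, $n\ge N$, is a nonnegative supermartingale, and
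$$P\big(\sup_{n\ge N}|W_n|>\delta\big)\le\tfrac14+\tfrac1{10}.$$
For $S_n=\sum_{k=N}^{n-1}(a/k)v^T\xi_k$, the maximal inequality gives $P(\sup|S_n|>\delta/2)\le4/10$. Hence, with probability at least $1/4$, both $|W_n|\le\delta$ and $|S_n|\le\delta/2$ hold for all $n\ge N$.

Suppose that on this event there is a first $n>N$ with $t(X_n)<\ell-2\delta$. Let $k$ be the last index in $[N,n)$ with $t(X_k)\ge\ell$. Then
$$t(X_k)-\frac ak\,m(X_k)=\Big(1-\frac ak\Big)t(X_k)+\frac ak\big(q\bar g(X_k)-b\big)\ge\ell-\delta .$$
By (4), $m(X_i)<0$ for $k<i<n$. Therefore $t(X_n)\ge\ell-\delta-(S_n-S_k)\ge\ell-2\delta$, a contradiction. ∎

*Proof of Theorem 2.* Combine Theorem 1 with Lemma 1. ∎

*Proof of Theorem 3.* The first assertion follows from Theorem 1 and Lemma 4.

For the second, let $\kappa$ be interpolating with $K=K(\kappa)<\infty$. Lemma 5(iii) gives $K\ge p^{1/6}/3$. Let $x$ be the centre of a unit square with integer vertices. For each of its vertices $z$, the function $g=|\cdot-z|$ gives $E|Z_x-z|\le K/\sqrt2$. The four distances from any integer point to these vertices add up to at least $2+\sqrt2$. Hence $K\ge(1+\sqrt2)/2>6/5$. Thus $K-1\ge K/6\ge p^{1/6}/18$, and Theorem 1 applies. ∎

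*Proof of Theorem 4.* Put $t=\sqrt p/w$. Lemma 2 with $s=w/2$ gives a rule with spread at most $w$ and $K^2-1\le\min\{t,t^2\}$.

Conversely, if $\sigma(\kappa)\le w$ and $K(\kappa)<\infty$, the operator $Tg=\bar g$ satisfies the hypotheses of Lemma 5(ii). So the infimum of $K^2-1$ is of the order $\min\{t,t^2\}$. Since $K-1\asymp\min\{K^2-1,\sqrt{K^2-1}\}$, the infimum of $K-1$ is of the order $\min\{t^{1/2},t^2\}$. Now apply Theorem 1. ∎

**Remark 1.** In Theorem 1(i), $\bar\theta$ is the true zero of $M$ if $M$ is affine. It is also the true zero if the rule is interpolating and $M$ vanishes at an integer point. In that case the integer point nearest to $X_n$ equals this zero eventually, a.s. In general we make no claim about the integer minimum of $|M|$.

**Remark 2.** The threshold of the multilinear rule does not increase if only gradients are admitted. For $q\sqrt p>1$, the proof of Lemma 1 shows that in (3) we may take $x=0$, $v=p^{-1/2}(1,\dots,1)^T$ and $g(z)=1_{[s>0]}$, where $s=\sum z_j-\frac12$. Then $M(z)=z-qD(z)+\text{const}$, with $D(z)=\frac12v\operatorname{sign}s$.

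Put $\varphi(z)=|s|/4$. By the theorem of Wells [14], $\varphi$ extends to a function on $\mathbb R^p$ whose gradient is 1-Lipschitz and equals $D$ on $\mathbb Z^p$, provided that for all $z,z'$
$$\big|\varphi(z)-\varphi(z')-\tfrac12(D(z)+D(z'))^T(z-z')\big|\le\tfrac14|z-z'|^2-\tfrac14|D(z)-D(z')|^2 .$$
If $s$ and $s'$ have the same sign, the left side is $|\frac14-\frac1{2\sqrt p}|\,|s-s'|\le\frac14|s-s'|$. Otherwise it is $\frac14\big||s|-|s'|\big|\le\frac14(|s-s'|-1)$. Since $|s-s'|\le|z-z'|^2$, the condition holds. So $M$ is the restriction of the gradient of a $(1-q)$-strongly convex function with a $(1+q)$-Lipschitz gradient. The counterexamples for other rules are not claimed to be gradients.

**Remark 3.** The case $\Lambda=\Lambda(\kappa)$ is not decided here. The constants have not been optimized: the bound of Lemma 4 falls below $\sqrt p$ only for $p>110^3$. Theorem 3 thus settles the order of magnitude, but not which rule to use in a moderate dimension.

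## 4. LIPSCHITZ FUNCTIONS ON INTEGER POINTS

In this section $G$ and $G'$ are standard normal vectors in $\mathbb R^p$, and $V$ is uniform on $[1,2]$. These variables, and those used in each application of $R$, are independent.

**Lemma 1.** *$K(\pi)=\sqrt p$, and every vertex rule satisfies $K(\kappa)\ge\sqrt p/2$.*

**Lemma 2.** *For $s>0$, the points $Z_x=R(x+sG)$ define a rule with*
$$\sigma^2\le s^2+\frac14,\qquad K^2\le1+\min\Big\{\frac{\sqrt p}{2s},\ \frac p{16s^2}\Big\}.$$

*Proof of Lemma 1.* Let $\operatorname{Lip}g\le1$. Inside each unit cube, $\partial_j\tilde g$ is an average of differences of $g$ along edges. So $|\partial_j\tilde g|\le1$ and $K(\pi)\le\sqrt p$. If $g$ is the indicator of $\{\sum z_j\ge1\}$, then $\tilde g(t,\dots,t)=1-(1-t)^p$ for $0\le t\le1$. Letting $t\to0$ gives $K(\pi)\ge\sqrt p$.

Now let $\kappa$ be a vertex rule with $K<\infty$. Let $A_j$ be the set of those $z\in\{0,1\}^p$ whose last nonzero coordinate is the $j$th. The functions $P_j(x)=\kappa_x(A_j)$ are Lipschitz.

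For any signs $\varepsilon_j$, the function $\frac12\sum\varepsilon_j1_{A_j}$ takes values in $[-\frac12,\frac12]$, so it is 1-Lipschitz on $\mathbb Z^p$. Thus $|\sum\varepsilon_j\nabla P_j|\le2K$ almost everywhere. Squaring and averaging over the signs, we get

$$\sum_j(\partial_jP_j)^2\le\sum_j|\nabla P_j|^2\le4K^2\quad\text{a.e.} \tag{5}$$

For $x\in[0,1)^p$, the $j$th coordinate of $Z_x$ equals 1 with probability $x_j$. Hence
$$x_j-\sum_{i>j}x_i\le P_j(x)\le x_j .$$
Consider the box $\prod_j[0,\delta^j]$ with $0<\delta<\frac12$. There $P_j=0$ on the face $x_j=0$, and $P_j\ge\delta^j(1-2\delta)$ on the opposite face. So the mean of $\partial_jP_j$ over the box is at least $1-2\delta$. Averaging (5) over the box gives $4K^2\ge p(1-2\delta)^2$. Let $\delta\to0$. ∎

*Proof of Lemma 2.* Use the same $U_j$ in $R(y+h)$ and $R(y)$. The $j$th coordinate of their difference takes only the values $[h_j]$ and $[h_j]+1$, and has the mean $h_j$. Its variance is therefore at most $\min\{|h_j|,\frac14\}$. For $\operatorname{Lip}g\le1$ this gives

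$$|\tilde g(y+h)-\tilde g(y)|^2\le|h|^2+\min\{|h|_1,\ p/4\}. \tag{6}$$

Next, let $\phi$ be a Lipschitz function on $\mathbb R^p$ and $v$ a unit vector. Suppose that
$$|\phi(y+tv)-\phi(y)|^2\le At^2+B|t|+C\qquad\text{for all }y,t .$$
Write $G=\gamma v+G^\perp$ with $G^\perp\perp v$. Differentiating the normal density and using the symmetry of $\gamma$, we find
$$\partial_vE\phi(y+sG)=\frac1{2s}\,E\,\gamma\big(\phi(y+sG^\perp+s\gamma v)-\phi(y+sG^\perp-s\gamma v)\big).$$
The Cauchy–Schwarz inequality yields

$$|\partial_vE\phi(y+sG)|^2\le A+\frac B{2s}+\frac C{4s^2}. \tag{7}$$

By (6), this applies to $\phi=\tilde g$ with $(A,B,C)=(1,\sqrt p,0)$ and with $(A,B,C)=(1,0,p/4)$. That proves the bound on $K$.

The continuity of $\kappa_x(z)$ follows on taking $g=1_{\{z\}}$. Finally, $R$ preserves the mean and adds at most $\frac14$ to the variance of each coordinate. ∎

To obtain an interpolating rule, the noise must vanish at the integer points. We first move every coordinate that is close to an integer onto that integer. Near $x$, only $O(d(x)^2)$ coordinates can then vary, and (7) allows a much smaller $s$ in those directions.

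Let $\rho:\mathbb R\to\mathbb R$ equal $k$ on $[k-\frac14,k+\frac14]$ for each integer $k$, and let it be linear, with slope 2, between these intervals. Apply $\rho$ to vectors coordinatewise, and put

$$Y_x=R\Big(\rho\big(\rho(x)+p^{-1/3}\,d(x)\,VG\big)\Big). \tag{8}$$

**Lemma 3.** *We have $E|Y_x-x|^2\le25\,p^{1/3}d(x)^2$; in particular $Y_z=z$ for $z\in\mathbb Z^p$. If $g:\mathbb Z^p\to\mathbb R$ and $\operatorname{Lip}g\le1$, then $x\mapsto Eg(Y_x)$ is $22\,p^{1/6}$-Lipschitz.*

The mean of $Y_x$ need not be $x$. We correct this by an occasional distant observation. For $x\in\mathbb Z^p$ put $Z_x=x$. Otherwise let $\alpha=\alpha(x)=d(x)/p$, and by an independent random choice put

$$Z_x=\begin{cases}Y_x&\text{with probability }1-\alpha,\\[2pt] R\big(Y_x+(x-Y_x)/\alpha+\sqrt p\,G'\big)&\text{with probability }\alpha.\end{cases} \tag{9}$$

**Lemma 4.** *Formula (9) defines an interpolating rule with $K\le110\,p^{1/6}$.*

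Both proofs use the fact that a function $f$ on $\mathbb R^p$ is $L$-Lipschitz as soon as its *local constant* $\limsup_{x'\to x}|f(x')-f(x)|/|x'-x|$ is at most $L$ at every $x$.

*Proof of Lemma 3.* Consider one coordinate first. The second moment of $R(\rho(t))$ is 0 for $|t|\le\frac14$. It equals $2|t|-\frac12\le2t^2$ for $\frac14\le|t|\le\frac34$. It is at most $(|t|+\frac14)^2+\frac14\le3t^2$ for $|t|\ge\frac34$. Hence
$$E|R(\rho(y))-z|^2\le3|y-z|^2,\qquad y\in\mathbb R^p,\ z\in\mathbb Z^p .$$

Fix $x$, let $z$ be a nearest integer point, and put $d=d(x)$ and $r=p^{-1/3}d$. Since $|\rho(t)|\le|t|$ for $|t|\le\frac12$, we have $|\rho(x)-z|\le d$. For $0\le s\le2r$ it follows that

$$E\big|R(\rho(\rho(x)+sG))-z\big|^2\le3(d^2+ps^2)\le\big(4p^{1/6}d\big)^2. \tag{10}$$

Together with $|x-z|=d$, this proves the first assertion. It also shows that the local constant of $Eg(Y_x)$ at an integer point is at most $4p^{1/6}$.

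Now let $d>0$. Put
$$\phi=\tilde g\circ\rho,\qquad \Phi(y,s)=E\phi(y+sG),\qquad \Psi(u,t)=\frac1t\int_t^{2t}\Phi(\rho(u),s)\,ds .$$
Then $Eg(Y_u)=\Psi(u,p^{-1/3}d(u))$ for $u\notin\mathbb Z^p$. We estimate the effects of the two arguments separately.

Let $J$ be the set of those $j$ for which $x_j$ is at distance at least $\frac14$ from $\mathbb Z$. It has at most $16d^2$ elements. For $x'$ close to $x$, the vector $\rho(x')-\rho(x)$ vanishes outside $J$, and its length is at most $2|x'-x|$.

A unit vector $v$ vanishing outside $J$ has $|v|_1\le4d$. So (6) gives
$$|\phi(y+tv)-\phi(y)|^2\le4t^2+8d|t| .$$
By (7), for all $y$ and all $s\ge r$,
$$|\partial_v\Phi(y,s)|^2\le4+4d/s\le9p^{1/3}.$$
Thus, for $x'$ close to $x$,

$$|\Psi(x',r)-\Psi(x,r)|\le6\,p^{1/6}|x'-x|. \tag{11}$$

The derivative in the second argument,
$$\partial_t\Psi(u,t)=\frac{2\Phi(\rho(u),2t)-\Phi(\rho(u),t)-\Psi(u,t)}{t},$$
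is continuous for $t>0$. By (10), the numbers $\Phi(\rho(x),2r)$, $\Phi(\rho(x),r)$ and $\Psi(x,r)$ all lie within $4p^{1/6}d$ of $g(z)$. Hence $|\partial_t\Psi(x,r)|\le16\,p^{1/6}d/r$.

When $x$ is replaced by $x'$, the second argument changes by at most $(r/d)|x'-x|$. Together with (11), this bounds the local constant at $x$ by $(6+16)p^{1/6}$. ∎

*Proof of Lemma 4.* For $x\notin\mathbb Z^p$, the conditional mean of $Z_x$ given $Y_x$ is $x$, and
$$E|Z_x-x|^2\le(1+1/\alpha)\,E|Y_x-x|^2+\alpha(p^2+p/4).$$
By Lemma 3 the right side is bounded in $x$. The continuity of $\kappa_x(z)$ will follow from the bound on $K$.

Let $\operatorname{Lip}g\le1$ and $\hat g(u)=Eg(R(u+\sqrt p\,G'))$. This function is smooth. By Lemma 2, $|\nabla\hat g|\le2$ everywhere and $|\hat g-g|\le2p$ on $\mathbb Z^p$. For $y\in\mathbb Z^p$ and $0<\alpha<1$ put
$$\Gamma(x,\alpha,y)=(1-\alpha)g(y)+\alpha\,\hat g\big(y+(x-y)/\alpha\big),$$
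so that $\bar g(x)=E\Gamma(x,\alpha(x),Y_x)$ for $x\notin\mathbb Z^p$.

As a function of $y$, $\Gamma$ has Lipschitz constant at most $(1-\alpha)+2(1-\alpha)\le3$. With $u=y+(x-y)/\alpha$ we also have $|\nabla_x\Gamma|=|\nabla\hat g(u)|\le2$ and
$$|\partial_\alpha\Gamma|=\Big|\hat g(u)-g(y)-\nabla\hat g(u)^T\frac{x-y}{\alpha}\Big|\le2p+\frac{4|x-y|}{\alpha}.$$

Let $d(x)>0$ and $|x'-x|\le d(x)/2$. Put $\alpha=\alpha(x)$ and $\alpha'=\alpha(x')$. Then $\alpha'\ge d(x)/(2p)$ and $|\alpha'-\alpha|\le|x'-x|/p$. Changing first $\alpha$ and then $x$, we get
$$|\Gamma(x',\alpha',y)-\Gamma(x,\alpha,y)|\le\Big(4+\frac{8|x-y|}{d(x)}\Big)|x'-x| .$$
Apply Lemma 3 to the function $\Gamma(x',\alpha',\cdot)$, and use $E|Y_x-x|\le5p^{1/6}d(x)$. This gives
$$\begin{aligned}|\bar g(x')-\bar g(x)|&\le|E\Gamma(x',\alpha',Y_{x'})-E\Gamma(x',\alpha',Y_x)|+E|\Gamma(x',\alpha',Y_x)-\Gamma(x,\alpha,Y_x)|\\&\le\big(66p^{1/6}+4+40p^{1/6}\big)|x'-x|\le110\,p^{1/6}|x'-x| .\end{aligned}$$

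It remains to consider the integer points. We have $|\Gamma(x,\alpha(x),y)-g(y)|\le2d(x)+2|x-y|$, whence $|\bar g(x)-Eg(Y_x)|\le12p^{1/6}d(x)$. By Lemma 3, the local constant of $\bar g$ at an integer point is at most $34p^{1/6}$. ∎

The lower bounds do not need positive weights, so we state them for operators. If $h$ is defined on $\mathbb R^p$, then $Th$ means $T$ applied to the restriction of $h$ to $\mathbb Z^p$.

**Lemma 5.** *Let $T$ be a linear operator from the real Lipschitz functions on $\mathbb Z^p$ to those on $\mathbb R^p$, with $\operatorname{Lip}Tg\le K\operatorname{Lip}g$ for all $g$. For $w>0$ consider the condition*

$$\sup_x|Th(x)-h(x)|\le w\sqrt p\,\operatorname{Lip}h\qquad\text{for all Lipschitz }h:\mathbb R^p\to\mathbb R. \tag{12}$$

*(i) If (12) holds, then $K^2\ge\sqrt p/(24w)$.*

*(ii) If (12) holds and $Th=h$ for all linear $h$, then*
$$K^2-1\ge\frac1{14000}\min\Big\{\frac{\sqrt p}w,\ \frac p{w^2}\Big\}.$$

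*(iii) If $Tg=g$ on $\mathbb Z^p$ for all $g$, then $K\ge p^{1/6}/3$.*

*Proof.* We begin with an averaging argument common to (i) and (ii). Let $L>0$. Let $v$ be a symmetrically distributed random unit vector with finitely many values and with $Evv^T=I/p$. Put
$$h_{x,v}(u)=\min\{L,\max\{0,v^T(u-x)\}\},\qquad m(x,v)=Th_{x,v}(x).$$
By (12), $|m|\le w\sqrt p$. For fixed $x$, the mean of $h_{x,v}$ over $v$ vanishes at $x$. It is $p^{-1/2}$-Lipschitz, because $E|v^Tu|\le|u|/\sqrt p$. By linearity and (12), the mean of $m(x,v)$ over $v$ is at most $w$.

Let $v_1,\dots,v_k$ be the values of $v$. Take $x=L\sum n_iv_i$, where the $n_i$ are uniform on $\{1,\dots,N\}$, independent of each other and of $v$. The distributions of $(x+Lv,-v)$ and $(x,v)$ differ by at most $1/N$ in total variation. So for large $N$ the mean of $m(x,v)+m(x+Lv,-v)$ is at most $3w$.

Fix values of $x$ and $v$ for which this sum is at most $3w$. Put $y=x+Lv$ and $h=h_{x,v}$. We have $h=L-h_{y,-v}$, and $T$ preserves constants by (12). Therefore

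$$Th(y)-Th(x)=L-m(y,-v)-m(x,v)\ge L-3w. \tag{13}$$

(i) Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$ and let $L=6w$. For integer points, $|z-z'|_1\le|z-z'|^2$. Hence
$$|h(z)-h(z')|\le\min\Big\{L,\ \frac{|z-z'|^2}{\sqrt p}\Big\}\le L^{1/2}p^{-1/4}|z-z'| .$$
Since $|y-x|=L$, (13) gives $KL^{1/2}p^{-1/4}\ge\frac12$, which is the assertion.

(ii) If $w\le\sqrt p/48$, then (i) gives $K^2-1\ge\sqrt p/(48w)$. Otherwise put $L=12w$ and $\tau^2=(p-1)/(4L)^2<1$. Let one coordinate of $v$, chosen uniformly, have the absolute value $\sqrt{1-\tau^2}$. Let the others have the absolute value $1/(4L)$, and let all signs be independent and symmetric. Fix $x,v,y,h$ as in (13).

Let $\Delta\in\mathbb Z^p$ and $s=v^T\Delta$. If $|s|\le2L$, then $p-1$ coordinates of $sv$ have the absolute value $|s|/(4L)\le\frac12$. This is also their distance from $\mathbb Z$. So in this case
$$|\Delta|^2=s^2+|\Delta-sv|^2\ge(1+\tau^2)s^2 .$$

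Put $\lambda=\sqrt{1+\tau^2}-1<1$ and
$$g(z)=(1-\lambda)v^Tz+2\lambda h(z).$$
If $|s|\le2L$, then $|g(z+\Delta)-g(z)|\le(1+\lambda)|s|\le|\Delta|$. If $|s|>2L$, the same difference is at most $(1-\lambda)|s|+2\lambda L\le|s|\le|\Delta|$. Thus $g$ is 1-Lipschitz on $\mathbb Z^p$. By (13),
$$K\ge\frac{Tg(y)-Tg(x)}L\ge1-\lambda+2\lambda\cdot\frac34=1+\frac\lambda2 .$$
It follows that $K^2-1\ge\lambda\ge\tau^2/3\ge p/(14000\,w^2)$.

(iii) Here $K\ge1$. The function $Th-h$ vanishes on $\mathbb Z^p$, so
$$|Th(x)-h(x)|\le(K+1)\,d(x)\operatorname{Lip}h\le K\sqrt p\,\operatorname{Lip}h .$$
Thus (12) holds with $w=K$, and (i) gives $K^3\ge\sqrt p/24$. ∎

**Corollary.** $\ \frac13\,p^{1/6}\le e(\mathbb R^p,\mathbb Z^p)\le22\,p^{1/6}$.

*Proof.* A 1-Lipschitz map $f$ of $\mathbb Z^p$ into a Banach space is extended by $x\mapsto Ef(Y_x)$. Composing with linear functionals of norm one and using Lemma 3, we get the upper bound.

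For the lower bound, consider the Banach space of Lipschitz functions on $\mathbb Z^p$ that vanish at 0. Let $f(z)$ be the evaluation at $z$, an element of its dual. Then $\operatorname{Lip}f\le1$. If $F$ is a $K$-Lipschitz extension of $f$, the operator $Tg(x)=g(0)+\langle F(x),g-g(0)\rangle$ satisfies the hypotheses of Lemma 5(iii). ∎

#### Summary

A strongly monotone Lipschitz function is observed with errors at the points of $\mathbb Z^p$, $p\ge2$. The Robbins–Monro procedure is run with each observation taken at a random integer point whose mean is the current iterate. We study the threshold of the condition number, in the sense of (1), below which the procedure always has a nonrandom limit. It equals $(\sqrt p+1)/(\sqrt p-1)$ for multilinear interpolation. The best threshold among interpolating rules exceeds 1 by a quantity of order $p^{-1/6}$. Among all rules with root mean square displacement at most $w\ge1$ per coordinate, the corresponding order is $\max\{w^{1/2}p^{-1/4},w^2/p\}$. The same estimates show that the Euclidean Lipschitz extension constant of $\mathbb Z^p$, for maps into Banach spaces, is of order $p^{1/6}$.
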